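\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Goal}{\mathsf{goal}}
\newcommand{\TS}{\mathsf{TS}}
\newcommand{\Pb}{\mathsf{Problem}}
\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\fee}{\mathsf{fee}}
\newcommand{\val}{\overline{\mathsf{val}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{The Endpoint of the Cartography\\ in Doubly-Weighted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

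\begin{document}
\maketitle

\begin{abstract}
Bouyer, Gonz\'alez, Markey and Randour consider strategies in doubly-weighted Markov decision processes that surely reach a target, miss a threshold on the first weight with probability at most~$\eps$, and keep the expectation of the second weight below a bound. The feasible values of~$\eps$ form an interval, the cartography. They approximate its left endpoint~$\gamma$ when all cycles have positive second weight, and leave open whether $\gamma$ belongs to the interval. We prove that deciding this is $\Sigma^0_2$-complete, hence impossible even with an oracle for the halting problem. Hardness already holds when the first weight takes values in $\{-1,0,1\}$ and the second counts steps. For such instances, $\gamma$ can be transcendental.

We also study $\gamma$ as a function of the bound on the expectation. When all cycles have positive second weight, this Pareto curve can be approximated within~$\tau$ by $o(\tau^{-1/2})$ segments on every compact interval of its domain. Examples with seven states show that the exponent $1/2$ cannot be lowered.
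\end{abstract}

\section{Introduction}

\paragraph{Optimal risk in controller synthesis.}
A controller that charges electric vehicles has to finish its task, to deliver enough energy with high probability, and to limit the expected wear of the network. Bouyer, Gonz\'alez, Markey and Randour~\cite{BGMR18} turned these three requirements into a synthesis problem for Markov decision processes (MDPs) with two weights $w_1$ and~$w_2$. Their problem $\Pb(\eps)$ has a parameter~$\eps$, the tolerated probability that the sum of~$w_1$ falls short of its threshold. A designer wants to know how small $\eps$ can be, and whether some controller achieves the smallest risk.

\paragraph{The cartography.}
The values of~$\eps$ for which $\Pb(\eps)$ has a solution form an interval $[\gamma,1]$ or $(\gamma,1]$, called the \emph{cartography}. In~\cite{BGMR18}, the MDP is unfolded to increasing depths, which approximates~$\gamma$ to any precision if, for instance, all cycles have positive $w_2$-weight. That method does not tell which of the two intervals is the right one, and the question is left open~\cite[Section~3]{BGMR18}. We call it the \emph{endpoint problem}. The same paper proposes the approximation of Pareto-optimal solutions as future work.

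\paragraph{Earlier work.}
The results closest to ours are the following.
\begin{itemize}
\item For a single non-negative weight, thresholds on the probability of staying within a budget are decidable in exponential time~\cite{HK15}. For a single weight of both signs, the qualitative questions are decidable~\cite{BBD18}. Percentile queries on several such weights are undecidable~\cite{RRS17}.
\item For a single weight of both signs, the best lower bound we know of is due to Piribauer and Baier~\cite{PB24}: comparing the optimal probability with a rational is at least as hard as the Positivity problem for linear recurrence sequences. Optimal values of related problems can be irrational~\cite{PB19}.
\item Sure constraints are combined with expectations in~\cite{BFRR17}. The attainment of optimal values under sure constraints is also the subject of~\cite{YT26}.
\item Pareto curves for two $\omega$-regular objectives are polygonal~\cite{EKVY08}. For general payoffs, the set of expected payoff vectors need not be a polytope~\cite{MR25}.
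\end{itemize}

\paragraph{Our contributions.}
We show that the endpoint problem is $\Sigma^0_2$-complete (Theorem~\ref{thm:main}). Hardness holds when $w_1$ takes values in $\{-1,0,1\}$ and $w_2$ counts steps, a case where the approximation scheme of~\cite{BGMR18} converges. In the instances we build, $\gamma$ is either rational and attained, or transcendental and not attained. The decision problem $\Pb(\eps)$, for rational~$\eps$, is one level lower in the arithmetical hierarchy (Proposition~\ref{prop:zero}). So the cartography cannot be completed even with an oracle for that problem.

We then let the bound on the expectation vary, assuming that all cycles have positive $w_2$-weight. The Pareto curve is locally affine almost everywhere, and $o(\tau^{-1/2})$ segments approximate it within~$\tau$ on compact intervals (Theorem~\ref{thm:flat}). For every $\alpha<1/2$, some seven-state MDP requires $\Omega(\tau^{-\alpha})$ segments (Theorem~\ref{thm:seven}).

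Several ingredients are borrowed. Storing a sequence in differences of optimal values at successive weight levels, and drawing the level at random, comes from~\cite{PB24}. Simulating signed arithmetic in value iteration by means of a common offset comes from~\cite{BKNPS19}; see~\cite{VW25} for value iteration as a piecewise affine system. Encoding words as numbers in such systems is classical~\cite{KCG94,SS95}. The seven-state MDPs implement de Casteljau's subdivision of a parabola~\cite{Farin02}.

The difficulty is that the offset depends on the whole simulated computation, and it enters the optimal probability. We need it to cancel exactly at infinitely many finite times, so that stopping at such a time is as good as continuing, unless the simulated machine has something more to report. To achieve this, we let the system compute, while it writes a word, the offset that reading this word will create later.

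\section{Preliminary definitions}

For a finite set~$S$, let $\Dist(S)$ be the set of distributions over~$S$. We identify $s\in S$ with the Dirac distribution on~$s$, and write $\delta\cdot v=\sum_s\delta(s)v(s)$ for $v\in\mathbb R^S$.

\subsection{The model and its payoffs}

\begin{definition}
A \emph{2w-MDP} is a tuple $\calM=(S,s_0,\Goal,E,w_1,w_2)$. Here $S$ is a finite set of states, containing the initial state~$s_0$ and the target~$\Goal$. The finite set $E\subseteq S\times\Dist(S)$ of edges has rational probabilities and contains an edge from every state. The weights are functions $w_1,w_2\colon S\times S\to\mathbb Q$.
\end{definition}

The only edge from $\Goal$ is a loop with weights~$0$, which we do not count as a cycle. We say that $w_2$ \emph{counts steps} if it equals~$1$ on all other transitions.

A \emph{strategy}~$\sigma$ maps each finite path to a distribution over the edges leaving its last state. It is \emph{pure} if these distributions are Dirac. It induces a probability $\Prob_\sigma$ and an expectation~$\Esp_\sigma$ on infinite paths from~$s_0$. Its \emph{outcomes} are the paths all of whose prefixes have positive probability. The payoff $\TS_i$ of a path is the sum of~$w_i$ up to the first visit to~$\Goal$, and is $+\infty$ if there is no such visit.

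A strategy is \emph{sure} if all its infinite outcomes visit~$\Goal$. By K\"onig's lemma, they then do so within a bounded number of steps. The least such bound is the \emph{horizon} of the strategy.

\subsection{Classical results}

A set is in $\Sigma^0_1$ if it is recursively enumerable. It is in $\Sigma^0_2$ if it has the form $\{x\mid \exists m\,\forall n\ R(x,m,n)\}$ with $R$ decidable. Let $W_e$ be the $e$-th recursively enumerable set. We use the following facts.
\begin{itemize}
\item Under many-one reductions, $\{e\mid W_e\neq\emptyset\}$ is $\Sigma^0_1$-complete and $\{e\mid W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. No $\Sigma^0_2$-hard set is decidable with an oracle in~$\Sigma^0_1$~\cite{Soare87}.
\item The first-order theory of the ordered field of reals is decidable~\cite{Tarski51}.
\item If $\xi$ is irrational and algebraic, then only finitely many fractions $p/q$ satisfy $|\xi-p/q|\le 2q^{-3}$. This is a special case of Roth's theorem~\cite{Roth55}.
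\end{itemize}

\section{The problem}

An \emph{instance} consists of a 2w-MDP $\calM$ and two rationals $\nu_1,\nu_2$. As in~\cite{BGMR18}, a \emph{solution to $\Pb(\eps)$} is a sure strategy~$\sigma$ such that
\[
\Prob_\sigma(\TS_1\ge\nu_1)\ge 1-\eps
\qquad\text{and}\qquad
\Esp_\sigma(\TS_2)<\nu_2 .
\]
A path \emph{succeeds} if it visits $\Goal$ and has $\TS_1\ge\nu_1$. The \emph{cartography} is the set~$I$ of all $\eps\in[0,1]$ for which a solution exists, and we let $\gamma=\inf I$. The \emph{endpoint problem} asks, given an instance, whether $I$ has a least element.

\begin{example}
Let $s_0$ have two edges, $\frac12 s_0+\frac12\Goal$ and~$\bot$, where $\bot$ is a state leading to~$\Goal$. Let $w_1$ be zero except for $w_1(\bot,\Goal)=-1$, let $w_2$ count steps, and take $\nu_1=0$ and $\nu_2=3$. A sure strategy must use the second edge at some point. Doing so after $n$ attempts gives failure probability~$2^{-n}$. Hence $I=(0,1]$.
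\end{example}

Let $I_N$ be the set of all $\eps\in[0,1]$ that have a solution of horizon at most~$N$.

\begin{lemma}\label{lem:upper}
For rational~$\eps$, the existence of a solution to $\Pb(\eps)$ is in~$\Sigma^0_1$. The endpoint problem is in~$\Sigma^0_2$.
\end{lemma}

\begin{proof}
Take one real variable for the probability of each edge after each path of fewer than $N$ steps. A strategy has horizon at most~$N$ exactly when it reaches $\Goal$ within $N$ steps with probability~$1$. This condition and the two inequalities are polynomial in the variables. So we can compute a first-order definition of~$I_N$ over the reals. As $I$ is the increasing union of the~$I_N$, the first claim follows.

Each $I_N$ is upward closed in $[0,1]$. Therefore $I$ has a least element if, and only if, there is an~$N$ such that
\begin{equation}\label{eq:pi1}
I_N\text{ has a least element, and }I_{N'}=I_N\text{ for all }N'\ge N.
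\end{equation}
For fixed $N$ and~$N'$, this condition is decidable.
\end{proof}

We prove hardness on a restricted class. An instance is \emph{simple} if $w_1$ takes values in $\{-1,0,1\}$, $w_2$ counts steps, $\nu_1=0$, $\nu_2=6$, and every strategy satisfies $\Esp_\sigma(\TS_2)\le5$.

\section{Hardness of the endpoint problem}

The reduction has three steps. We express cartographies through value iteration, use value iteration to simulate linear systems with guards, and let such a system iterate a word transducer.

\subsection{Cartographies from value iteration}

An \emph{averaging system}~$\calA$ consists of a finite set~$U$, a finite non-empty set $\Delta_i\subseteq\Dist(U)$ for each $i\in U$, a vector $v_0\in[\frac12,1]^U$, and two distributions $\delta_{\rm go},\delta_{\rm stop}\in\Dist(U)$. All these data are rational. The system defines two sequences:
\begin{equation}\label{eq:P}
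v_{n+1}(i)=\max_{\delta\in\Delta_i}\delta\cdot v_n,
\qquad
P_n=\frac12\sum_{m<n}4^{-m}\,\delta_{\rm go}\cdot v_m+\frac23\,4^{-n}\,\delta_{\rm stop}\cdot v_n .
\end{equation}
Note that $v_n\in[\frac12,1]^U$ for every~$n$.

The 2w-MDP $\calM_\calA$ (Figure~\ref{fig:M}) has states $U\cup\{s_0,\bot,\Goal\}$ and the following edges:
\begin{itemize}
\item from $s_0$, a \emph{go} edge $\frac12\delta_{\rm go}+\frac12s_0$ and a \emph{stop} edge $\frac23\delta_{\rm stop}+\frac13\bot$;
\item from $i\in U$, a \emph{step} edge $\frac12\delta+\frac12\bot$ for each $\delta\in\Delta_i$, and an \emph{exit} edge $v_0(i)\,\Goal+(1-v_0(i))\,\bot$;
\item from $\bot$, an edge to~$\Goal$.
\end{itemize}
We set $w_1(s_0,s_0)=w_1(\bot,\Goal)=-1$ and $w_1(i,j)=1$ for $i,j\in U$. All other values of~$w_1$ are~$0$, and $w_2$ counts steps.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node[circle,draw] (s) at (0,0) {$s_0$};
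\node[draw,rounded corners,minimum size=1cm] (U) at (3.5,0) {$U$};
\node[circle,draw] (b) at (3.5,-1.8) {$\bot$};
\node[circle,draw,double] (g) at (7,0) {$\Goal$};
\draw[->] (-1,0) -- (s);
\path[->] (s) edge[loop above] node {$-1$} (s)
          (s) edge node[above] {$0$} (U)
          (s) edge node[below left] {$0$} (b)
          (U) edge[loop above] node {$+1$} (U)
          (U) edge node[above] {$0$} (g)
          (U) edge node[right] {$0$} (b)
          (b) edge node[below right] {$-1$} (g);
\end{tikzpicture}
\caption{The transitions of $\calM_\calA$ and their $w_1$-weights}
\label{fig:M}
\end{figure}

\begin{lemma}\label{lem:avg}
The instance $(\calM_\calA,0,6)$ is simple, and its cartography is $\bigcup_{n\ge0}[1-P_n,1]$.
\end{lemma}

\begin{proof}
Under any strategy, the expected numbers of visits to $s_0$, to~$U$ and to~$\bot$ are at most $2$, $2$ and~$1$. So the instance is simple, and the constraint on~$w_2$ always holds.

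Call \emph{debt} the opposite of the $w_1$-weight accumulated so far. A path that enters~$\bot$ with non-negative debt fails. We claim that from $i\in U$ with debt $n\ge0$, the optimal probability of success is $2^{-n}v_n(i)$, and that a pure sure strategy achieves it.

For $n=0$, the exit edge succeeds with probability $v_0(i)\ge\frac12$, while a step edge fails with probability at least~$\frac12$. For $n>0$, the exit edge always fails. By induction, the step edge for~$\delta$ yields $\frac12\,2^{-(n-1)}\,\delta\cdot v_{n-1}$ at best. Maximizing over~$\delta$ proves the claim.

Consider the strategy that plays \emph{go} at the first $n$ visits to~$s_0$, then plays \emph{stop}, and is optimal in~$U$. It is sure. For $m\le n$, it is in~$s_0$ with debt~$m$ with probability~$2^{-m}$. By the claim, it succeeds with probability~$P_n$.

Conversely, let $\sigma$ be sure, and let $p_n$ be the probability that it plays \emph{stop} after $n$ loops on~$s_0$. Since $s_0^\omega$ is not an outcome, $p_N=1$ for some~$N$. The numbers $\pi_n=p_n\prod_{m<n}(1-p_m)$, for $n\le N$, sum to~$1$. At debt~$m$, the edge \emph{stop} is used with probability $2^{-m}\pi_m$, and the edge \emph{go} with probability $2^{-m}\sum_{n>m}\pi_n$. By the claim, $\sigma$ succeeds with probability at most $\sum_{n\le N}\pi_nP_n\le\max_{n\le N}P_n$.
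\end{proof}

\subsection{Simulating guarded linear systems}

For a linear form~$f$ on~$\mathbb R^d$, let $\|f\|$ be the sum of the absolute values of its coefficients $f_1,\dots,f_d$.

\begin{definition}
A \emph{guarded system} consists of a vector $z_0\in\mathbb Q^d$, a rational linear form~$o$ (the output), and finitely many rules. A rule~$e$ is a rational $d\times d$ matrix~$A_e$ together with a rational linear form~$\ell_e$ (its guard). For an integer $C\ge1$, the system is \emph{$C$-regular} if:
\begin{itemize}
\item the output, the guards and the rows of the matrices have norm at most~$C$;
\item there are rules $e_0,e_1,\dots$ such that the sequence $z_{n+1}=A_{e_n}z_n$ stays in $[-C,C]^d$, and $\ell_{e_n}(z_n)\ge\ell_e(z_n)+1$ for all~$n$ and all $e\ne e_n$.
\end{itemize}
We then write $c_n=\ell_{e_n}(z_n)$.
\end{definition}

\begin{lemma}\label{lem:guard}
Given $C$, a $C$-regular guarded system and a rational $0<\rho\le1/(12C^3)$, one can compute an averaging system such that, for all~$n$,
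\[
P_n=\frac12+\frac{C\rho}{3}\sum_{m<n}\rho^m\bigl(c_m+o(z_m)\bigr).
\]
\end{lemma}

\begin{proof}
Let $U=\{1,\dots,d\}\times\{-1,1\}$. A linear form~$f$ with $\|f\|\le1$ defines a distribution
\[
D(f)(k,s)=\max(sf_k,0)+\frac{1-\|f\|}{2d}.
\]
If a vector has the form $v(k,s)=g+s\,a\,z(k)$ with $g,a\in\mathbb R$, then
\begin{equation}\label{eq:D}
D(f)\cdot v=g+a\,f(z).
\end{equation}

Put $\mu=4\rho$ and $K=2C^2$, and let $A_{e,k}$ be row~$k$ of~$A_e$. We define
\begin{align*}
\Delta_{(k,s)}&=\bigl\{D\bigl(\mu(K\ell_e+sA_{e,k})\bigr)\bigm| e\text{ a rule}\bigr\},
& v_0(k,s)&=\frac34+\frac{s\,z_0(k)}{4C},\\
\delta_{\rm go}&=D(K\mu\,o/3), & \delta_{\rm stop}&=D(0).
\end{align*}
All forms used here have norm at most $3C^3\mu\le1$, and $v_0$ takes values in $[\frac12,1]$.

We show by induction that
\[
v_n(k,s)=g_n+s\,\frac{\mu^n}{4C}\,z_n(k),
\qquad\text{where } g_0=\frac34\text{ and } g_{n+1}=g_n+\frac{K\mu^{n+1}}{4C}\,c_n .
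\]
This holds for $n=0$. If it holds for~$n$, then \eqref{eq:D} gives
\[
v_{n+1}(k,s)=g_n+\frac{\mu^{n+1}}{4C}\,\max_e\bigl(K\ell_e(z_n)+sA_{e,k}(z_n)\bigr).
\]
Every rule satisfies $|A_{e,k}(z_n)|\le C^2=K/2$, and the guard of~$e_n$ exceeds the others by at least~$1$. So the maximum is reached at~$e_n$, where it equals $Kc_n+s\,z_{n+1}(k)$. This completes the induction.

Finally $P_0=\frac23g_0=\frac12$, and \eqref{eq:P} and~\eqref{eq:D} give
\begin{align*}
P_{n+1}-P_n
&=4^{-n}\Bigl(\frac12g_n+\frac{K\mu^{n+1}}{24C}\,o(z_n)+\frac16g_{n+1}-\frac23g_n\Bigr)\\
&=4^{-n}\,\frac{K\mu^{n+1}}{24C}\bigl(c_n+o(z_n)\bigr)
=\frac{C\rho}{3}\,\rho^n\bigl(c_n+o(z_n)\bigr).\qedhere
\end{align*}
\end{proof}

The number $g_n$ is the offset mentioned in the introduction. It contributes the terms~$c_m$, which we now cancel by means of the output.

\subsection{Cancelling the offset}

We use deterministic \emph{transducers} over the alphabet $\{-1,1\}$. Such a transducer has a finite set~$Q$ of ordinary states, an initial state $q_0\in Q$, and two further states $\mathsf{end}_0$ and~$\mathsf{end}_1$ with no outgoing transitions. For each $q\in Q$ and each letter~$b$, it has one transition, which gives the next state and a finite output word. A word is \emph{accepted} if its run from~$q_0$ enters $\mathsf{end}_0$ or $\mathsf{end}_1$ on the last letter. Accepted words are therefore non-empty.

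An \emph{orbit} is an infinite sequence $x_0,x_1,\dots$ of accepted words such that $x_{r+1}$ is the output on~$x_r$. Its \emph{flags} are defined by $h_0=0$, and $h_{r+1}=h$ if the run on~$x_r$ ends in~$\mathsf{end}_h$. We put $t_r=|x_0|+\dots+|x_{r-1}|$.

\begin{proposition}\label{prop:real}
Given a transducer and the first word of an orbit, one can compute a simple instance, a rational $\kappa>0$ and the inverse~$\rho$ of an integer at least~$2$, such that the cartography is
\[
I=\bigcup_{r\ge0}\Bigl[\frac12-\kappa\sum_{k\le r}h_k\,\rho^{t_k},\ 1\Bigr].
\]
\end{proposition}

\begin{proof}
For now, let $\rho\in(0,\frac12]$ be an arbitrary rational.

\emph{Encoding of words.}
For $x=b_0\cdots b_{L-1}$, let $\enc(x)=\sum_{i<L}3^{-i}b_i$. If $x$ is non-empty, then
\[
|\enc(x)|=b_0\,\enc(x)\in[\tfrac12,\tfrac32]
\qquad\text{and}\qquad
\enc(b_1\cdots b_{L-1})=3\,(\enc(x)-b_0).
\]
The \emph{fee} of~$x$ is
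\[
\fee(x)=\sum_{j<L}\rho^j\,|\enc(b_j\cdots b_{L-1})|=\sum_{j\le i<L}\rho^j\,3^{j-i}\,b_jb_i\ \in[0,3].
\]
The \emph{summary} of~$x$ is the vector
\[
(Y,B,R,Z,F)=\Bigl(\enc(x),\ 3^{-L},\ \rho^L,\ \sum_{j<L}\rho^j3^{j-L}b_j,\ \fee(x)\Bigr).
\]
The empty word has summary $(0,1,1,0,0)$. The summary of~$xb$ is
\begin{equation}\label{eq:append}
\bigl(Y+bB,\ \ B/3,\ \ \rho R,\ \ (Z+bR)/3,\ \ F+R+bZ\bigr).
\end{equation}
For a fixed letter~$b$, this is a linear function of the summary of~$x$. So the fee of a word can be maintained while the word is written.

\emph{The guarded system.}
The coordinates are $(u_q)_{q\in Q}$, $X$, $O$ and $Y,B,R,Z,F$. The control state~$q$ is represented by $u_q=1$ and $u_{q'}=0$ for $q'\neq q$. A constant~$a$ below stands for the linear form $a\sum_qu_q$. The output form is~$O$.

There is one rule for each $q\in Q$ and each letter~$b$. Its guard is
\[
\ell_{q,b}=bX+u_q-1 .
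\]
Suppose that the transition on $(q,b)$ leads to~$q'$ and outputs~$y$. The matrix of the rule first applies~\eqref{eq:append} to $(Y,B,R,Z,F)$ for the successive letters of~$y$. It then acts as follows.
\begin{itemize}
\item If $q'\in Q$, it sets the control state to~$q'$, and sets $X:=3(X-b)$ and $O:=0$.
\item If $q'=\mathsf{end}_h$, it sets the control state to~$q_0$, and sets $X:=Y$ and $O:=h-F$. It then resets $(Y,B,R,Z,F)$ to $(0,1,1,0,0)$.
\end{itemize}
The vector $z_0$ has control state~$q_0$, $X=\enc(x_0)$, $O=-\fee(x_0)$, and the summary of the empty word.

\emph{Its run.}
We claim that at time $n=t_r+j$, with $0\le j<|x_r|$:
\begin{enumerate}
\item the control state is the state of the transducer after $j$ letters of~$x_r$;
\item $X$ encodes the unread suffix of~$x_r$;
\item $(Y,B,R,Z,F)$ is the summary of the output produced on these $j$ letters;
\item $O=h_r-\fee(x_r)$ if $j=0$, and $O=0$ otherwise.
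\end{enumerate}
This holds at time~$0$. Assume it at time~$n$, and let $q$ be the control state and $b$ the next letter. The guard of $(q,b)$ equals $|X|\ge\frac12$. The guard of $(q,-b)$ equals $-|X|$, and all other guards are at most $|X|-1$. So rule $(q,b)$ wins by a margin of at least~$1$, and $c_n=|X|$. Applying this rule gives the four properties at time $n+1$.

\emph{Choice of~$\rho$.}
All coordinates stay in $[-3,3]$. The entries of the matrices are polynomials in~$\rho$ that depend only on the transducer. We can thus compute one integer~$C$ such that the system is $C$-regular for \emph{every} $\rho\in(0,\frac12]$. We now fix $\rho=1/(12C^3)$ and $\kappa=C\rho/3$, and apply Lemma~\ref{lem:guard}.

\emph{The cartography.}
Let $x_r=b_0\cdots b_{L-1}$ and $1\le l\le L$. By the claim,
\[
\sum_{m=t_r}^{t_r+l-1}\rho^m\bigl(c_m+o(z_m)\bigr)
=\rho^{t_r}\Bigl(h_r-\fee(x_r)+\sum_{j<l}\rho^j\,|\enc(b_j\cdots b_{L-1})|\Bigr)
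\le h_r\,\rho^{t_r},
\]
with equality when $l=L$. Hence, for $t_r<n\le t_{r+1}$,
\[
P_n\le\frac12+\kappa\sum_{k\le r}h_k\,\rho^{t_k},
\]
with equality when $n=t_{r+1}$. As $P_0=\frac12$, Lemma~\ref{lem:avg} concludes the proof.
\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:tm}
Given an index~$e$, one can compute a transducer and the first word of an orbit such that exactly $|W_e|$ flags equal~$1$, and $t_{r+1}\ge3t_r$ for all~$r$.
\end{lemma}

\begin{proof}
Take a deterministic Turing machine with one right-infinite tape that runs forever from the blank tape. Let it enumerate~$W_e$ without repetition, and spend one step in a distinguished state for each element. Write a configuration as a finite sequence of cells, one of which carries the state, followed by an end marker~$\$$.

The next content of a cell depends only on that cell and its two neighbours. So a finite transducer that delays its output by one cell can produce the next configuration. On reading~$\$$, it outputs the pending cell, one new cell and~$\$$. It then enters $\mathsf{end}_1$ if it has read the distinguished state, and $\mathsf{end}_0$ otherwise.

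Add a padding letter~$\#$, which the simulation skips. On every letter it reads, including~$\#$, the transducer first outputs $\#\#\#$. Finally, code the letters by blocks of equal length over $\{-1,1\}$, and define the missing transitions arbitrarily. The initial configuration starts an orbit with the required flags. It satisfies $|x_{r+1}|\ge3|x_r|$, so $t_{r+1}\ge|x_1|+\dots+|x_r|\ge3t_r$.
\end{proof}

\begin{theorem}\label{thm:main}
The endpoint problem is $\Sigma^0_2$-complete, and it is already $\Sigma^0_2$-hard for simple instances. More precisely, from an index~$e$ one can compute a simple instance such that:
\begin{itemize}
\item if $W_e$ is finite, then $I=[\gamma,1]$ and $\gamma$ is rational;
\item if $W_e$ is infinite, then $I=(\gamma,1]$ and $\gamma$ is transcendental.
\end{itemize}
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. Lemma~\ref{lem:tm} and Proposition~\ref{prop:real} give a simple instance with $\gamma=\frac12-\kappa\xi$, where $\xi=\sum_rh_r\rho^{t_r}$. If $W_e$ is finite, this sum is finite, so $\gamma$ is rational and belongs to~$I$.

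If $W_e$ is infinite, every partial sum is smaller than~$\xi$, so $\gamma\notin I$. The partial sum up to~$r$ has the form $p/q$ with $q=\rho^{-t_r}$, and
\[
0<\xi-p/q\le2\rho^{t_{r+1}}\le2q^{-3}.
\]
If $\xi$ were a fraction with denominator~$q'$, this difference would be at least $1/(qq')$, which is false for large~$r$. So $\xi$ is irrational. There are infinitely many distinct partial sums, so $\xi$ is transcendental by Roth's theorem.
\end{proof}

The scheme of~\cite[Section~4]{BGMR18} approaches $\gamma$ through a non-increasing sequence~$(\val_N)_N$. Here $\val_N$ is the infimum, over strategies with $\Esp_\sigma(\TS_2)<\nu_2$, of the probability of not succeeding within $N$ steps.

\begin{corollary}
The following hold already for simple instances.
\begin{enumerate}
\item The endpoint problem is undecidable with an oracle for the halting problem, and with an oracle for $\Pb(\eps)$ on all instances and all rational~$\eps$.
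\item It is $\Sigma^0_2$-hard to decide whether $\gamma$ is rational, whether $\gamma$ is algebraic, and whether $(\val_N)_N$ is eventually constant.
\item No total function of the instance that is computable with the halting oracle bounds the least horizon of a solution to $\Pb(\gamma)$ whenever one exists.
\end{enumerate}
\end{corollary}

\begin{proof}
Both oracles in the first item are in~$\Sigma^0_1$.

In the second item, only the last claim needs an argument. In~$\calM_\calA$, the infimum defining $\val_N$ is an unconstrained finite-horizon optimum, so it is attained. Playing only \emph{stop} and \emph{exit} in $s_0$ and~$U$ after $N$ steps makes the optimal strategy sure. Hence $\val_N\in I$. Conversely, a solution to $\Pb(\eps)$ of horizon~$N$ shows that $\val_N\le\eps$. So $I=\bigcup_N[\val_N,1]$, and the sequence is eventually constant exactly when $\gamma\in I$.

For the third item, such a bound~$N$ would reduce the endpoint problem to~\eqref{eq:pi1}, which the halting oracle decides.
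\end{proof}

\section{The case of a fixed rational $\eps$}

For comparison with Theorem~\ref{thm:main}, we locate the decision problem in the hierarchy. In~\cite[Section~7]{BGMR18}, $\Pb(0)$ is solved when the $w_1$-weights of the cycles are all non-negative or all non-positive. Changing the weights of~$\calM_\calA$ shows that one self-loop of the wrong sign is enough for undecidability.

\begin{proposition}\label{prop:zero}
For every fixed rational $\eps\in[0,1)$, the existence of a solution to $\Pb(\eps)$ is $\Sigma^0_1$-complete, even if all cycles have positive $w_2$-weight.
\end{proposition}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. Let $\calA$ be the averaging system built from~$e$ for Theorem~\ref{thm:main}. Then $W_e\neq\emptyset$ if, and only if, $P_n>\frac12$ for some~$n$.

Modify $\calM_\calA$ so that exit edges lead to~$\Goal$ with probability~$1$. For $i,j\in U$, set:
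\begin{itemize}
\item $w_1(s_0,s_0)=1$, $w_1(i,j)=-1$, and $w_1=0$ elsewhere;
\item $w_2(i,\Goal)=4-v_0(i)$, $w_2(s_0,\bot)=6$, $w_2(\bot,\Goal)=0$, and $w_2=1$ on the other transitions from $s_0$ and~$U$.
\end{itemize}
Take $\nu_1=0$, and suppose first that $\eps=0$. For a sure strategy, the constraint on~$w_1$ says exactly that no step edge is used at accumulated weight~$0$.

Under this restriction, the least expected cost from $i\in U$ at accumulated weight~$n$ is $2+2^{-n}(2-v_n(i))$. For $n=0$, this is the cost of the exit edge. For $n>0$, by induction it is the cost of the best step edge. It is then at most $11/4$, while the exit edge costs at least~$3$.

If the terms $2^{-n}(2-v_n(i))$ are left out, every sure strategy has expected cost~$4$ from~$s_0$. Indeed, \emph{stop} gives $\frac23(1+2)+\frac13\cdot6=4$, and \emph{go} gives $1+\frac12\cdot2+\frac12\cdot4=4$. The coefficients in the definition~\eqref{eq:P} of~$P_n$ sum to~$\frac23$. So stopping after $n$ loops has least expected cost $4+\frac43-P_n$. As in Lemma~\ref{lem:avg}, any sure strategy that obeys the restriction costs at least a convex combination of these numbers. With $\nu_2=\frac{29}6$, a solution thus exists if, and only if, some $P_n$ exceeds~$\frac12$.

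For $\eps>0$, add a new initial state with the single edge $\eps\,\Goal+(1-\eps)\,s_0$. Give its transition to~$\Goal$ the weights $(-1,0)$, and its transition to~$s_0$ the weights $(0,0)$. This edge uses up the tolerated risk, so the same equivalence holds with $\nu_2=\frac{29}6(1-\eps)$.
\end{proof}

\section{The Pareto curve}

In this section, all cycles have positive $w_2$-weight, and a sure strategy exists. By decomposing paths into simple cycles, we obtain constants $a>0$ and $b\ge0$ such that
\begin{equation}\label{eq:ab}
\text{every path of $N$ steps that does not use the loop on $\Goal$ has $w_2$-weight at least }aN-b.
\end{equation}
So the infimum $\nu_{\min}$ of $\Esp_\sigma(\TS_2)$ over sure strategies is finite.

We fix~$\nu_1$, and write $\gamma(\nu)$ for the endpoint of the cartography when $\nu_2=\nu$, for real $\nu>\nu_{\min}$. This function is the \emph{Pareto curve}. It is non-increasing. It is also convex, because a random choice between two sure strategies is equivalent to a sure strategy.

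For a compact interval $J\subset(\nu_{\min},\infty)$, let $N_J(\tau)$ be the least number of pieces of a piecewise affine function that is within~$\tau$ of~$\gamma$ on~$J$. Convexity alone gives $N_J(\tau)=O(\tau^{-1/2})$~\cite{Rote92}. We determine how far this can be improved for 2w-MDPs.

For $\lambda>0$, consider the concave function
\[
L(\lambda)=\inf_{\sigma\text{ sure}}\bigl(\Prob_\sigma(\TS_1<\nu_1)+\lambda\,\Esp_\sigma(\TS_2)\bigr)
=\inf_{\nu>\nu_{\min}}\bigl(\gamma(\nu)+\lambda\nu\bigr).
\]
Its one-sided derivatives define the interval $\partial L(\lambda)=[L'_+(\lambda),L'_-(\lambda)]$, which lies in $[\nu_{\min},\infty)$. By convex duality~\cite[Theorem~23.5]{Rock70}, a point $\nu>\nu_{\min}$ belongs to $\partial L(\lambda)$ if, and only if, $-\lambda$ is a subgradient of~$\gamma$ at~$\nu$. In particular, $\gamma$ is affine with slope~$-\lambda$ on the interior of $\partial L(\lambda)$.

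\subsection{The curve is locally affine almost everywhere}

For a concave function~$f$, we write $-f''$ for the non-negative measure that gives mass $f'_-(x)-f'_+(y)$ to each interval $[x,y]$.

\begin{lemma}\label{lem:null}
The set $\{L'(\lambda)\mid L\text{ is differentiable at }\lambda>0\}$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
It suffices to treat $\lambda$ in a compact interval $\Lambda\subset(0,\infty)$. Scale $w_1$ and~$\nu_1$ so that $w_1$ takes integer values, of absolute value at most some $W\ge1$. Remove the states from which no sure strategy exists, and the edges that may lead to them. Sure strategies never use these.

Let $L_{s,k}$ be defined like~$L$, but from state~$s$ and with initial $w_1$-weight $k\in\mathbb Z$. Let $e_s\ge-b$ be the infimum of $\Esp_\sigma(\TS_2)$ over sure strategies from~$s$. Then
\[
\lambda e_s\le L_{s,k}(\lambda)\le\lambda e_s+1.
\]

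\emph{Limits in~$k$.}
Fix $\lambda>0$. A given sure strategy has finite horizon, so it never fails when $k$ is large. Hence $L_{s,k}(\lambda)\to\lambda e_s$ as $k\to+\infty$.

Now let $k\to-\infty$. A strategy whose objective value is at most $\lambda e_s+1$ has $\Esp_\sigma(\TS_2)\le e_s+1/\lambda$. By~\eqref{eq:ab}, its expected number of steps is bounded independently of~$k$. Success takes at least $(\nu_1-k)/W$ steps, so it has probability $O(1/|k|)$ by Markov's inequality. Hence $L_{s,k}(\lambda)\to\lambda e_s+1$.

Both limits are affine in~$\lambda$. The mass of~$\Lambda$ under $m_{s,k}=-L_{s,k}''$ is at most the difference between the slopes of two chords of~$L_{s,k}$, taken over fixed intervals on either side of~$\Lambda$. Therefore
\begin{equation}\label{eq:mass}
m_{s,k}(\Lambda)\to0\quad\text{as }|k|\to\infty .
\end{equation}

\emph{Unfolding.}
Fix $N\ge1$, and let $\pi$ range over the finitely many pure strategies for the first $N$ steps. Under~$\pi$, let $y_\pi$ be the probability of reaching $\Goal$ within these steps and failing. Let $x_\pi$ be the expected $w_2$-weight of these steps, and $p_\pi(s,k)$ the probability of being in $s\ne\Goal$ with $w_1$-weight~$k$ after them. Backward induction gives
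\[
L=\min_\pi f_\pi,\qquad\text{where } f_\pi(\lambda)=y_\pi+\lambda x_\pi+\sum_{s\neq\Goal}\ \sum_{|k|\le WN}p_\pi(s,k)\,L_{s,k}(\lambda).
\]

Suppose that $f_\pi(\lambda)=L(\lambda)$ for some $\lambda\in\Lambda$. Then $\lambda(x_\pi-b)\le\lambda e_{s_0}+1$, while \eqref{eq:ab} gives $x_\pi\ge aN\sum_{s,k}p_\pi(s,k)-b$. So $p_\pi(s,k)\le c/N$, for a constant~$c$ independent of $N$ and~$\pi$. It follows that
\[
-f_\pi''\le m^{(N)},\qquad\text{where } m^{(N)}=\frac cN\sum_{s\ne\Goal}\ \sum_{|k|\le WN}m_{s,k}.
\]
By~\eqref{eq:mass}, $m^{(N)}(\Lambda)\to0$ as $N\to\infty$.

\emph{Conclusion.}
Let $G$ be the set of points of~$\Lambda$ where $L$ is differentiable. Partition $G$ into Borel sets~$G_\pi$ with $f_\pi=L$ on~$G_\pi$, discarding the empty ones. Since $f_\pi\ge L$, every supergradient of~$f_\pi$ at a point of~$G_\pi$ is a supergradient of~$L$. So $f_\pi$ is differentiable there, and $f_\pi'=L'$.

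The image of an open interval under~$f_\pi'$ lies in an interval whose length is at most the mass of the former under~$-f_\pi''$. By covering $G_\pi$ with open intervals, we see that $L'(G_\pi)$ has outer measure at most $(-f_\pi'')(G_\pi)\le m^{(N)}(G_\pi)$. Summing over~$\pi$, the outer measure of $L'(G)$ is at most $m^{(N)}(\Lambda)$, which tends to~$0$.
\end{proof}

\begin{theorem}\label{thm:flat}
Assume that all cycles have positive $w_2$-weight and that a sure strategy exists. Then $\gamma$ is affine in a neighbourhood of almost every $\nu>\nu_{\min}$. For every compact interval $J\subset(\nu_{\min},\infty)$, we have $N_J(\tau)=o(\tau^{-1/2})$ as $\tau\to0$.
\end{theorem}

\begin{proof}
If $0$ is a subgradient at~$\nu$, then $\gamma$ is constant on $[\nu,\infty)$. So $\gamma$ is locally affine at all such points but at most one. Every other~$\nu$ lies in $\partial L(\lambda)$ for some $\lambda>0$. The intervals $\partial L(\lambda)$ that are singletons cover a null set, by Lemma~\ref{lem:null}. There are countably many others, and $\gamma$ is affine on their interiors. This proves the first claim.

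Fix $\zeta>0$. There are finitely many disjoint intervals, say~$k$, on which $\gamma$ is affine, and whose complement in~$J$ has length at most~$\zeta$. Cut this complement into pieces of length at most $\sqrt{\zeta\tau}$. Then, for each multiple of $\sqrt{\tau/\zeta}$ that is a subgradient of~$\gamma$ somewhere in~$J$, make one more cut at such a point. Inside each piece of the complement, the slope varies by at most $\sqrt{\tau/\zeta}$, so the chord is within~$\tau$ of~$\gamma$.

The subgradients of~$\gamma$ on~$J$ range over an interval of some finite length~$V$. Counting the pieces gives
\[
N_J(\tau)\le(1+V)\sqrt{\zeta/\tau}+2k+2 .
\]
As $k$ does not depend on~$\tau$ and $\zeta$ is arbitrary, the second claim follows.
\end{proof}

\subsection{The exponent $1/2$ is optimal}

Fix a rational $\theta\in(0,1)$, and let $H=1/(1-\theta)$ and $\eta=(1-\theta)/2$. Take $U=\{\mathsf a,\mathsf b,\mathsf c\}$, with the following data:
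\[
\begin{array}{c|ccc}
i&\Delta_i&x_i&y_i\\ \hline
\mathsf a&\{\mathsf a,\ \mathsf c\}&0&1\\[2pt]
\mathsf b&\{\frac12\mathsf a+\frac12\mathsf b,\ \frac12\mathsf b+\frac12\mathsf c\}&1&0\\[2pt]
\mathsf c&\{\frac14\mathsf a+\frac12\mathsf b+\frac14\mathsf c\}&2&0
\end{array}
\]
The 2w-MDP $\calM_\theta$ has the seven states $U\cup\{s_0,\top,\bot,\Goal\}$ and the following edges:
\begin{itemize}
\item from $s_0$, the edge $\theta s_0+(1-\theta)\mathsf a$ and an edge to~$\Goal$;
\item from $i\in U$, a step edge $\theta\delta+(1-\theta)\Goal$ for each $\delta\in\Delta_i$, and an exit edge $(1-\eta y_i)\top+\eta y_i\bot$;
\item from $\top$ and from~$\bot$, an edge to~$\Goal$.
\end{itemize}
The weight $w_1$ is $1$ on $U\times U$. It is $-1$ on $(s_0,s_0)$ and on the transitions to~$\Goal$ from $s_0$, $U$ and~$\bot$. It is $0$ elsewhere, and $\nu_1=0$.

We set $w_2(s_0,\Goal)=2H$, $w_2(i,\top)=w_2(i,\bot)=H+\eta x_i$ and $w_2(\top,\Goal)=w_2(\bot,\Goal)=0$. The other transitions from $s_0$ and~$U$ have $w_2$-weight~$1$, so all cycles have positive $w_2$-weight.

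\begin{lemma}\label{lem:corner}
In $\calM_\theta$, for all $n\ge0$ and $0\le j<2^n$, the interval $\partial L\bigl((2j+1)/2^{n+1}\bigr)$ has length at least $l_n=(1-\theta)^2\,\theta^{2n+2}\,2^{-n}$.
\end{lemma}

\begin{proof}
Let $\lambda\in(0,1)$. Define $q_0(i)=y_i+\lambda x_i$ and $q_{n+1}(i)=\min_{\delta\in\Delta_i}\delta\cdot q_n$. These numbers lie in $[0,2]$, and they are concave functions of~$\lambda$.

\emph{Expressing~$L$.}
Let $\chi$ equal $x_i$ on paths that use the exit edge of~$i$, and $0$ on the other paths. Since $H=1+\theta H$, induction on the horizon shows that a sure strategy has expected cost $H+\eta\,\Esp_\sigma(\chi)$ from~$U$, and $2H+\eta\,\Esp_\sigma(\chi)$ from~$s_0$. Call \emph{gain} the probability of success minus $\lambda\eta\,\Esp_\sigma(\chi)$.

The best gain from $i\in U$ with debt $n\ge0$ is $\theta^n(1-\eta q_n(i))$. For $n=0$, the exit edge gains $1-\eta q_0(i)\ge\theta$, and a step edge gains at most~$\theta$. For $n>0$, the exit edge gains at most~$0$, and by induction the best step edge gains the stated amount, which is positive.

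From~$s_0$, the edge to $\Goal$ gains~$0$, so the supremum is approached by postponing it. State~$\mathsf a$ is then entered from~$s_0$ with debt~$n$ with probability $(1-\theta)\theta^n$. Hence
\begin{equation}\label{eq:L}
L(\lambda)=1+2H\lambda-(1-\theta)\sum_{n\ge0}\theta^{2n}\bigl(1-\eta\,q_n(\mathsf a)\bigr).
\end{equation}

\emph{Solving the recurrence.}
Let $\varphi(s,t)=(1-s)(1-t)+\lambda(s+t)$. This function is symmetric and affine in each argument, and $\varphi(t,t)$ increases with the distance from~$t$ to $1-\lambda$. We claim that
\[
\bigl(q_n(\mathsf a),q_n(\mathsf b),q_n(\mathsf c)\bigr)=\bigl(\varphi(s,s),\varphi(s,t),\varphi(t,t)\bigr),
\]
where $s$ and~$t$ are, in some order, the ends of a dyadic subinterval of $[0,1]$ of length~$2^{-n}$ that contains $1-\lambda$.

For $n=0$, take $s=0$ and $t=1$. For the inductive step, let $s'$ be an end nearest to $1-\lambda$, and let $t'=(s+t)/2$. The point $1-\lambda$ lies between $s'$ and~$t'$, and
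\begin{align*}
q_{n+1}(\mathsf a)&=\varphi(s',s'),\\
q_{n+1}(\mathsf b)&=\tfrac12\bigl(\varphi(s',s')+\varphi(s,t)\bigr)=\varphi(s',t'),\\
q_{n+1}(\mathsf c)&=\tfrac14\bigl(\varphi(s,s)+2\varphi(s,t)+\varphi(t,t)\bigr)=\varphi(t',t').
\end{align*}
This proves the claim, and shows that
\[
q_{n+1}(\mathsf a)=\min\bigl\{(1-t)^2+2\lambda t\bigm| t\in2^{-n}\mathbb Z\cap[0,1]\bigr\}.
\]
The slope of this function of~$\lambda$ drops by $2^{1-n}$ at each point $(2j+1)/2^{n+1}$. Its coefficient in~\eqref{eq:L} is $(1-\theta)\eta\,\theta^{2n+2}$, and the rest of~\eqref{eq:L} is concave. So the slope of~$L$ drops by at least~$l_n$ at these points.
\end{proof}

\begin{theorem}\label{thm:seven}
For every $\alpha<1/2$, there are a 2w-MDP with seven states, all of whose cycles have positive $w_2$-weight, and a compact interval $J\subset(\nu_{\min},\infty)$, such that $N_J(\tau)=\Omega(\tau^{-\alpha})$ for $\nu_1=0$.
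\end{theorem}

\begin{proof}
Take $\calM_\theta$ and $J=[L'_+(\frac34),L'_-(\frac14)]$. By Lemma~\ref{lem:corner}, $L'_+(\frac34)>L'_+(\frac78)\ge\nu_{\min}$, so $J$ lies in the domain of~$\gamma$.

Let $n\ge2$. The $2^{n-1}$ points $(2j+1)/2^{n+1}$ in $(\frac14,\frac34)$ give $2^{n-1}$ subintervals of~$J$ with disjoint interiors. Each has length at least~$l_n$, the function $\gamma$ is affine on each, and the slopes differ pairwise by at least~$2^{-n}$.

An affine function that is within~$\tau$ of~$\gamma$ on one of these subintervals has a slope within $2\tau/l_n$ of the slope of~$\gamma$ there. Suppose that
\[
\tau<\tfrac14\,2^{-n}\,l_n=\tfrac14(1-\theta)^2\theta^2\,(\theta^2/4)^n .
\]
Then no piece of an approximation within~$\tau$ covers two of the subintervals. Moreover, each breakpoint is interior to at most one of them. So $2N_J(\tau)\ge2^{n-1}$.

Choosing the largest admissible~$n$ gives $N_J(\tau)=\Omega(\tau^{-\alpha_\theta})$, where $\alpha_\theta=\log2/\log(4/\theta^2)$. This exponent tends to~$\frac12$ as $\theta\to1$.
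\end{proof}

\section{Conclusion}

When all cycles have positive $w_2$-weight, the scheme of~\cite{BGMR18} determines, in the limit, the cartography everywhere except at one point. We have shown that the status of this point is $\Sigma^0_2$-complete, and that the point itself may be transcendental. Under the same hypothesis, the worst-case exponent for polygonal approximation of the Pareto curve is~$1/2$, although no single MDP requires $\Omega(\tau^{-1/2})$ segments on a compact interval.

Our lower bounds use $w_1$-cycles of both signs. In the reduction for the endpoint problem, the number of states grows with the simulated machine. We do not know how few states suffice for a transcendental endpoint, or which real numbers occur as endpoints.

\end{document}
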